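# Burst: A Logarithmic Approximation for Healing Every Polarized Bubble

Claude

*Autonomous unpublished manuscript*

*A miss is as good as a mile* (English proverb)

## Abstract

In a network of pages that hold one of two opinions, the bubble radius of a page is the expected number of clicks, capped at $t$, that a random reader needs to reach the other opinion. A page is *parochial* if its radius is at least $t/2$. Haddadan, Menghini, Riondato, and Upfal showed that healing all parochial pages with the fewest new links is at least as hard as set cover. We ask whether it is any harder.

We give a deterministic algorithm, Burst, that runs in time polynomial in the input size and $t$. It heals all $p$ parochial pages, with no slack in the threshold, using at most $\ln(pt)+\ln\ln(pt)+O(1)$ times the optimal number of links. For $t=p^{o(1)}$ this ratio is $(1+o(1))\ln p$, while $(1-\varepsilon)\ln p$ is NP-hard already for $t=6$.

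Two nearby goals are much harder. With the median escape time in place of the mean, healing is as hard as directed multicut, if links of weight one and non-editable pages are allowed. Maximizing the decrease in structural bias with $k$ links is as hard as densest $k$-subgraph.

## 1 Introduction

A reader who follows hyperlinks may see only one side of a debate, even on a site that hosts both. Haddadan, Menghini, Riondato, and Upfal [12] measure this effect page by page with the *bubble radius*. They call the total radius of the parochial pages the *structural bias* of the site.

Their first problem is the one an editor would pose: add as few links as possible so that no parochial page remains. We call it the *zero-bias problem*. They reduce set cover to it and then set it aside in favor of a budgeted problem. Set cover, however, has a good approximation algorithm. Is set cover the only obstacle to healing a whole site?

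There is reason to expect a second obstacle. A bubble radius is a sum over exponentially many walks, and it can miss its threshold by an exponentially small amount. A greedy algorithm quickly brings every page *close* to the threshold, but its guarantee pays for each further bit of precision. Stopping early is not a solution, since a page just above the threshold still contributes its entire radius to the bias. Closing the last gap may require intercepting a family of very unlikely walks, which resembles a directed cut problem.

We show that this second obstacle costs only an additive $O(\log t)$ in the ratio, up to lower-order terms. The reason is that the radius records *when* a reader escapes. If two sets of links let a reader out at different times, their union gives that reader the earlier time. So the union of a nearly sufficient set and a sufficient one clears the threshold by a definite margin, unless the two rely on the same pages.

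**Contributions.** Throughout, the weight of a new link may depend on its source and on the number of links already added there. Running times are polynomial in the input size and $t$.

- We turn the observation above into linear inequalities that every solution satisfies (Lemmas 4.2 and 4.3).
- We present Burst, which approximates the zero-bias problem within $\ln(\omega t)+\ln(1+\ln(\omega t))+10$ (Theorem 5.1). Here $\omega\le p$ is the largest number of parochial pages that one page can influence. The ratio does not depend on the precision of the probabilities. For $t=6$ it is optimal up to an additive $O(\ln\ln\omega)$ unless P = NP (Lemma 6.1).
- The method also handles uncapped hitting times. On connected undirected graphs, it finds in polynomial time $(4+o(1))k\ln n$ edges that make the maximum hitting time between the colors no larger than the best $k$ edges do (Corollary 5.4). The guarantee in [1] for $O(k\log n)$ edges loses a factor $O(n^{3/4})$.
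- We show that the use of the mean is essential. With links of weight one and non-editable pages, both of which Burst allows, the median version is as hard as directed multicut (Theorem 6.3).
- We show that removing *part* of the bias is harder than removing all of it. Under the Exponential Time Hypothesis (ETH), the largest decrease achievable with $k$ links has no polylogarithmic approximation (Theorem 6.4).

Proofs omitted from the text appear in Appendix A.

## 2 Related work

**Link insertion.** RePBubLik [12] approximately maximizes the average decrease in radius over the pages that were parochial at the start. The journal version [13] also considers swapping edge weights. Adriaens, Wang, and Gionis [1] minimize uncapped hitting times between two groups in an undirected graph. Compared with the best $k$ edges, they approximate the average within $1+\varepsilon$ using $O(k\log(n/\varepsilon))$ edges. They approximate the maximum within $O(n^{3/4})$ using $O(k\log n)$ edges, or within a degree-dependent factor using $k$ edges. Gionis, Mazzetto, and Sarpe [10] optimize a one-step escape probability exactly and derive instance-dependent guarantees for the average hitting time. We know of no earlier algorithm designed for the zero-bias problem.

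**Submodular covering.** Wolsey's greedy algorithm [20] applies to our problem, with a ratio that depends on numerical precision. Stopped early, as in Krause et al. [15], it meets every target up to an additive $\varepsilon$ with ratio $O(\log(pt/\varepsilon))$. The recent results of Bajpai, Chekuri, and Kulkarni [4] on general submodular constraints also relax the targets.

The closest exact result is due to Chekuri, Quanrud, and Zhang [7]. It covers *explicitly listed* coverage functions within $O(\beta+\log\omega)$, where $\beta$ is the LP-based ratio for the underlying set system. With one link per page, listing all walks gives a set system of frequency at most $t$. This yields ratio $O(t+\log\omega)$ in time $n^{O(t)}$. We improve the dependence on $t$ exponentially, in both the ratio and the running time, and obtain leading constant one.

**Techniques we borrow.** Fixing the large coordinates of a fractional solution, and then either rounding it or finding a violated inequality, is the knapsack-cover method of Carr et al. [5]. Kolliopoulos and Young [14] used it to remove the dependence on precision from covering integer programs. Chekuri and Quanrud [6] sharpened that ratio to $\ln\omega+\ln\ln\omega+O(1)$, with $\omega$ the column sparsity. We follow them in repairing leftover constraints one at a time.

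Our inequalities are a variant of Wolsey's. Like Gupta and Levin [11], we look for violations among the sets met while rounding. The outer loop is a standard multiplicative-weights scheme [3], and couplings like ours appear in [1, 12]. The new ingredient is Lemma 4.2, which makes the knapsack-cover method work for hitting times.

## 3 Preliminaries

Let $G$ be a directed graph on $n$ pages, each red or blue, with a rational transition matrix $M$. Let $R$ be the set of red pages. The *bubble radius* $\mathsf B^t_G(v)$ is the expectation of the minimum of $t$ and the time a walk from $v$ takes to reach the other color. A page is *parochial* if $\mathsf B^t_G(v)\ge t/2$. The *structural bias* $\rho(G)$ is the sum of the radii of the parochial pages.

We add links from red to blue pages; the opposite direction is a separate instance. The integer $t$ is given in unary. We also allow $t=\infty$ when every red page can reach a blue one. Let
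$$H=\max_{v\in R}\mathsf B^t_G(v),\qquad\text{so that } 1\le H\le t .$$

**Links and plans.** A red page $u$ accepts up to $J_u\le n$ links, and is *editable* if $J_u\ge1$. Its $j$-th link has a given rational weight $m_{u,j}\in[0,1]$. As in [12], inserting that link scales the other edges out of $u$ by $1-m_{u,j}$. With $j$ links, a walk at $u$ therefore follows a new link with probability
$$a_u(j)=1-\prod_{h\le j}(1-m_{u,h}),$$
and otherwise moves according to $M$. In the *uniform model*, all out-edges of a page are equally likely before and after the insertions, and every missing red-to-blue edge is available.

A *plan* is an integer vector $S$ with $0\le S_u\le J_u$. It has $|S|=\sum_uS_u$ links and produces the graph $G+S$. We write $S\vee S'$ for the coordinatewise maximum. An *option* is a pair $e=(u,j)$ with $1\le j\le J_u$, identified with the plan that puts $j$ links on $u$ and none elsewhere. There are $N\le n^2$ options, and we assume $N\ge1$.

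**Demands.** A *demand* consists of a rational distribution $\pi$ on $R$ and a rational target $r$. A plan $S$ *meets* it if
$$\mathsf B(S):=\sum_v\pi(v)\,\mathsf B^t_{G+S}(v)\le r .$$
Let $P_S$ be the $R\times R$ matrix with entries $(1-a_u(S_u))M_{uv}$. Then $\mathsf B(S)=\sum_{0\le s<t}\pi P_S^s\mathbf 1$. This can be computed exactly in polynomial time, by a matrix inversion if $t=\infty$. The *gain* of an option $e$ at a plan $T$ is $g_T(e)=\mathsf B(T)-\mathsf B(T\vee e)$.

### 3.1 One probability space for all plans

Fix a demand. Let $X_0,X_1,\dots$ be a walk in $G$ with $X_0\sim\pi$. Let $\xi_0,\xi_1,\dots$ be uniform on $[0,1)$, independent of each other and of the walk. Let $\tau_0$ be the minimum of $t$ and the first time the walk is blue. For a plan $S$, define
$$\tau_S=\min\Big(\{\tau_0\}\cup\{s+1:\ s<\tau_0,\ \xi_s<a_{X_s}(S_{X_s})\}\Big).$$
An editable page *influences* the demand if the walk visits it before time $\tau_0$ with positive probability.

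**Lemma 3.1.** *For all plans, $\mathsf B(S)=\mathbb E\,\tau_S$ and $\tau_{S\vee S'}=\min\{\tau_S,\tau_{S'}\}$. In particular, $\mathsf B$ is nonincreasing. Moreover,*
$$\mathsf B(T)-\mathsf B(T\vee O)\le\sum_{u:\,O_u>T_u}g_T(u,O_u),$$
*and $g_T(u,j)=0$ if $u$ does not influence the demand.*

## 4 Healing and Overshoot

**Problem 1 (Healing).** Given $p$ demands $(\pi_i,r_i)$, find a plan with the fewest links that meets all of them.

We call a plan that meets all demands *feasible*. Let $\omega\le p$ be the largest number of demands influenced by one page, taken to be at least $1$.

The zero-bias problem is a special case. Let $Q$ be the product of the denominators of all the numbers $(1-a_u(j))M_{uv}$. Every radius is a multiple of $Q^{-t}$, so it is below $t/2$ exactly when it is at most $t/2-Q^{-t}/2$. Give each parochial red page a demand with this target, which has polynomially many bits. The other pages stay non-parochial by Lemma 3.1.

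**Why greedy is not enough.** Let $t=2$ and $\varepsilon_i=4^{-i}$. Take red pages $u',u'',u_0,\dots,u_p$, each with a self-loop and one available link of weight $1/2$. Let $\pi_i$ put mass $1-2\varepsilon_i$ on $u_0$, mass $\varepsilon_i$ on $u_i$, and mass $\varepsilon_i/2$ on each of $u'$ and $u''$. Set $r_i=2-(1-\varepsilon_i)/2$, so that demand $i$ asks for linked pages of total mass $1-\varepsilon_i$.

Links on $u_0,u',u''$ suffice. Greedily reducing the total deficit selects $u_0$ and then all of $u_1,\dots,u_p$, because $\sum_{h\ge i}\varepsilon_h/2<\varepsilon_i$. Its ratio is thus linear in $n$.

The knapsack-cover remedy is to fix a base plan $F$, here the link on $u_0$, and to measure each demand on the scale of what $F$ leaves undone. For hitting times, we must also rule out further gaps at much smaller scales.

For the rest of this section, fix one demand and two plans $F\le T$ such that $T$ does not meet it. Define
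$$d=\mathsf B(T)-r>0,\qquad \delta=\mathsf B(F)-r\ge d,$$
$$q_u=\mathbb P(\tau_T<\tau_F,\ X_{\tau_T-1}=u),\qquad q=\sum_uq_u .$$
Put $\nu_u=q_u/q$, or $\nu=0$ if $q=0$. Thus $\nu$ records where $T$ releases the readers whom it helps more than $F$ does.

**Lemma 4.1.** *The numbers $q_u$ are computable in polynomial time, and $\delta-d\le Hq$.*

Adding a sufficient plan $O$ to $T$ gains at least $d$, which may be tiny. The next lemma gives a bound that does not shrink with $d$. It is useful unless $O$ exceeds $F$ on the very pages that $T$ relies on.

**Lemma 4.2 (Overshoot).** *Let $O$ meet the demand, and let $z=\sum_{u:\,O_u>F_u}\nu_u$. Then*
$$\mathsf B(T)-\mathsf B(T\vee O)\ \ge\ \max\Big\{d,\ (1-z)\frac{\delta}{2H}\Big\}.$$

The overlap $z$ is linear in the options used by $O$, so the lemma yields a linear inequality. Given $\alpha\ge2$, set $\sigma=\delta/(2\alpha H)$. Define the *cut vector* $A=A(F,T)\in[0,2]^N$ by
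$$A_{u,j}=\begin{cases}\min\Big\{1,\dfrac{g_T(u,j)}{d+\sigma}\Big\}+\nu_u&\text{if }j>F_u,\\[4pt]0&\text{otherwise.}\end{cases}$$

**Lemma 4.3.** *Every plan $O$ that meets the demand satisfies $\sum_{u:\,O_u>0}A_{u,O_u}\ge1-1/\alpha$.*

The denominator $d+\sigma$ lets an algorithm aim *past* the target by $\sigma$, while still being compared with plans that only reach it.

## 5 Healing with insertions

**Theorem 5.1.** *There is a deterministic polynomial-time algorithm that, on every feasible instance of Problem 1, returns a feasible plan with at most*
$$\big(\ln(\omega H)+\ln(1+\ln(\omega H))+10\big)\cdot\mathrm{OPT}$$
*links. Here $t$ is given in unary, or $t=\infty$ and every red page can reach a blue one.*

Put $\Lambda=\ln(\omega H)$ and $\alpha_0=\Lambda+\ln(1+\Lambda)+8$. Fix an integer $\alpha\in[\alpha_0,\alpha_0+2]$.

Burst maintains a fractional plan $x\in\mathbb Q_{\ge0}^N$, of size $\|x\|=\sum_{u,j}j\,x_{u,j}$, and tries to round it greedily. Each attempt either succeeds or exposes an inequality of Lemma 4.3 that $x$ violates. In the second case, the inequality is used to update $x$.

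Given $x$, the rounding uses the following quantities.

- The *base plan* $F$. Its entry $F_u$ is the largest $j\ge1$ with $\sum_{h\ge j}x_{u,h}\ge1/\alpha$, or $0$ if there is none.
- The *open* options, which are the pairs $e=(u,j)$ with $j>F_u$. Such an option has *price* $c_e=j-F_u$.
- The fractional price $L=\sum_{e\text{ open}}c_ex_e$. We write $L_i$ for the part of this sum on pages that influence demand $i$.
- A *potential* for each demand, defined on plans $T\ge F$. With $\sigma_i=(\mathsf B_i(F)-r_i)/(2\alpha H)$, it is
$$\varphi_i(T)=\begin{cases}0&\text{if $T$ meets demand $i$},\\ 1+(\mathsf B_i(T)-r_i)/\sigma_i&\text{otherwise.}\end{cases}$$

The potential starts at no more than $1+2\alpha H$, and it exceeds $1$ for as long as the demand is unmet. This bounded range is what removes precision from the ratio.

**Algorithm 1: Burst$(k)$**

1. Set $w_e\leftarrow1$ for every option $e$.
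2. Repeat $4\alpha^2k\lceil\log_2(N+1)\rceil$ times:
   - Set $x_{u,j}\leftarrow k\,w_{u,j}/(j\sum_ew_e)$ and run Round$(x)$.
   - If it returns a plan, return that plan.
   - If it returns a vector $A$, set $w_{u,j}\leftarrow w_{u,j}\big(1+A_{u,j}/(2\alpha j)\big)$ for every option.
3. Report failure.

**Round$(x)$**

1. Set $T\leftarrow F$.
2. Run Descend$(\sum_iL_i\varphi_i,\ L)$.
3. For each demand $i$ in turn, run Descend$(\varphi_i,\ 1)$.
4. Return $T$.

**Descend$(\Phi,b)$.** While $\Phi(T)>b$:

1. *Test.* If some demand unmet by $T$ has a cut vector $A(F,T)$ with $A\cdot x<1-2/\alpha$, stop Round and return this vector.
2. *Step.* Set $T\leftarrow T\vee e$ for an open option $e$ that maximizes $(\Phi(T)-\Phi(T\vee e))/c_e$.

**Lemma 5.2.** *Round$(x)$ takes at most $N$ steps. It returns either a feasible plan with at most $\alpha\|x\|$ links, or a cut vector $A$ with $A\cdot x<1-2/\alpha$.*

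**Lemma 5.3.** *If some feasible plan has at most $k$ links, where $k\ge1$, then Burst$(k)$ does not report failure.*

*Proof of Theorem 5.1.* Return the empty plan if it is feasible. Otherwise run Burst$(k)$ for $k=1,2,\dots$ until it returns a plan. By Lemma 5.3 this happens for some $k\le\mathrm{OPT}\le N$. Every call to Round has $\|x\|=k$, so by Lemma 5.2 the plan is feasible and has at most $\alpha\cdot\mathrm{OPT}$ links.

The number of arithmetic operations is polynomial. A cut vector depends only on the input, a demand, and two integer plans, so its bit length is bounded by a fixed polynomial. The bit length of the weights therefore grows by at most a fixed polynomial in each iteration. ∎

Since targets are met exactly, bisection on the target gives the following result for the two problems of [1].

**Corollary 5.4.** *Let $G$ be a connected, undirected, unweighted graph in which both colors appear, and let $k\ge1$. In polynomial time one can add at most $(4+o(1))k\ln n$ red–blue edges so that the maximum red-to-blue hitting time is at most the optimum achievable with $k$ such edges. For the average hitting time, $(3+o(1))k\ln n$ edges suffice.*

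## 6 Limits of healing

The dependence on $\omega$ in Theorem 5.1 is essentially optimal. The following lemma combines the reduction of [12] with the sharp hardness results for set cover.

**Lemma 6.1.** *Consider the zero-bias problem in the uniform model with $t=6$. Unless P = NP, no polynomial-time algorithm has ratio $(1-\varepsilon)\ln p$ for a fixed $\varepsilon>0$. The same holds for ratio $\ln\omega-c\ln\ln\omega$, where $c$ is an absolute constant and $\omega$ is any sufficiently large constant.*

The dependence on $H$ cannot be dropped altogether.

**Lemma 6.2.** *Under the Unique Games Conjecture, Problem 1 is NP-hard to approximate within any constant, even with a single demand. The instances have polynomially bounded $t$, links of weight one, and two non-editable red pages.*

Next, replace the mean by the median. In *median healing*, a walk from each of $p$ given pages must reach a blue page within $t$ steps with probability at least $1/2$. The probability of not escaping obeys the same gain inequality as $\mathsf B$ in Lemma 3.1. But it gives no credit for escaping earlier, so the argument behind Lemma 4.2 does not apply.

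**Theorem 6.3.** *Allow links of weight one, non-editable pages, and arbitrary rational transition probabilities. Unless NP ⊆ ZPP, median healing with $t\le n$ has no polynomial-time $2^{\log^{1-\varepsilon}n}$-approximation for any fixed $\varepsilon>0$.*

Finally, consider spending $k$ links to maximize $\rho(G)-\rho(G+S)$. This differs from the objective of RePBubLik, which keeps the set of parochial pages fixed. In $\rho$, a page leaves the sum once it is healed.

**Theorem 6.4.** *Consider the uniform model with $t=6$, and let $\lambda,\mu\ge1$. Suppose a polynomial-time algorithm inserts at most $\lambda k$ links and always achieves a $1/\mu$ fraction of the largest decrease in $\rho$ possible with $k$ links. Then densest $k$-subgraph has a polynomial-time $4\lambda^2\mu$-approximation, with $\lambda$ and $\mu$ evaluated on a polynomially larger graph. In particular, under ETH there is a constant $c$ such that no such algorithm has $\lambda,\mu\le n^{1/(\log\log n)^c}$.*

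## 7 Conclusion

For short browsing sessions, removing all structural bias can be approximated as well as set cover, up to lower-order terms. This rests on a property of expected escape times: two plans that release readers at different moments improve on each other. The median version and the partial removal of bias are both much harder, under the assumptions of Section 6.

We have not shown that $\ln H$ is the right dependence on $H$. Lemma 6.2 shows only that some dependence is needed. Our results are also purely theoretical: Burst uses exact radii, and we have not implemented it or optimized its running time.

## A Missing proofs

### Proof of Lemma 3.1

Let a reader follow the walk $X$, except that at a red page $X_s$ she takes a new link if $\xi_s<a_{X_s}(S_{X_s})$. Until she reaches a blue page, she performs the walk of $G+S$. Her capped escape time is $\tau_S$, so $\mathsf B(S)=\mathbb E\,\tau_S$.

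Each $a_u$ is nondecreasing, which gives $\tau_{S\vee S'}=\min\{\tau_S,\tau_{S'}\}$. Hence $\tau_T-\tau_{T\vee O}$ is the maximum of the nonnegative variables $\tau_T-\tau_{T\vee(u,O_u)}$ over the pages with $O_u>T_u$, or zero if there are none. Bound the maximum by the sum and take expectations.

If $u$ does not influence the demand, then $\tau_{T\vee(u,j)}=\tau_T$ almost surely. ∎

### Proof of Lemma 4.1

Let $\mathcal E_{s,u}$ be the event that $\tau_T=s+1<\tau_F$ and $X_s=u$. These events are disjoint. The event $\mathcal E_{s,u}$ occurs exactly when
$$s+1<t,\quad \tau_T>s,\quad X_s=u,\quad a_u(F_u)\le\xi_s<a_u(T_u),\quad X_{s+1}\in R. \tag{1}$$
Therefore
$$q_u=\big(a_u(T_u)-a_u(F_u)\big)\Big(\sum_{v\in R}M_{uv}\Big)\sum_{0\le s<t-1}(\pi P_T^s)(u),$$
which is computable in polynomial time.

By (1), $\mathcal E_{s,u}$ is determined by $X_0,\dots,X_{s+1}$ and $\xi_0,\dots,\xi_s$. On this event, $\tau_F-\tau_T\le\tau_0-(s+1)$. By the Markov property, the right side has conditional expectation $\mathsf B_G^{t-s-1}(X_{s+1})\le H$. Outside all these events, $\tau_F=\tau_T$. Hence $\delta-d=\mathbb E[\tau_F-\tau_T]\le Hq$. ∎

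### Proof of Lemma 4.2

The first bound follows from $\mathsf B(T\vee O)\le\mathsf B(O)\le r$.

For the second, let $O'=O\vee F$. Then $\mathsf B(O')\le r$ and $T\vee O'=T\vee O$. By Lemma 3.1,
$$\tau_T-\tau_{T\vee O}=\tfrac12(\tau_T-\tau_{O'})+\tfrac12|\tau_T-\tau_{O'}| .$$
Escape times are integers, so taking expectations gives
$$\mathsf B(T)-\mathsf B(T\vee O)\ge\tfrac12d+\tfrac12\,\mathbb P(\tau_T\ne\tau_{O'}). \tag{2}$$

Suppose $\mathcal E_{s,u}$ occurs for a page with $O_u\le F_u$, so that $O'_u=F_u$. By (1), $\xi_s\ge a_u(O'_u)$ and $\tau_0>s+1$. Thus $\tau_{O'}\ne s+1=\tau_T$. Summing over these events yields $\mathbb P(\tau_T\ne\tau_{O'})\ge(1-z)q$.

The right side of (2) is therefore at least $(1-z)(d+q)/2$. By Lemma 4.1 and $H\ge1$, we have $d+q\ge d+(\delta-d)/H\ge\delta/H$. ∎

### Proof of Lemma 4.3

Average the two bounds of Lemma 4.2 with weights $1-1/\alpha$ and $1/\alpha$:
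$$\mathsf B(T)-\mathsf B(T\vee O)\ge(1-1/\alpha)d+(1-z)\sigma\ge(1-1/\alpha-z)(d+\sigma).$$
For nonnegative numbers, $\sum_u\min\{1,y_u\}\ge\min\{1,\sum_uy_u\}$. Together with Lemma 3.1 and $F\le T$, this gives
$$\sum_{u:\,O_u>F_u}\min\Big\{1,\frac{g_T(u,O_u)}{d+\sigma}\Big\}\ge1-\frac1\alpha-z .$$
The terms $\nu_u$ over the same pages add exactly $z$. ∎

### Proof of Lemma 5.2

*The base plan.* By the choice of $F$ and the definition of $\omega$,
$$\sum_{j>F_u}x_{u,j}<\frac1\alpha\ \text{ for all }u,\qquad |F|+\alpha L\le\alpha\|x\|,\qquad \sum_iL_i\le\omega L. \tag{3}$$
To see the middle inequality, note that a page with $F_u\ge1$ has
$$\sum_jj\,x_{u,j}\ \ge\ F_u\sum_{j\ge F_u}x_{u,j}+\sum_{j>F_u}(j-F_u)x_{u,j}\ \ge\ \frac{F_u}{\alpha}+\sum_{j>F_u}c_{(u,j)}x_{u,j}.$$
The outer inequality is trivial when $F_u=0$. Now sum over pages.

*What a passed test gives.* Each $\varphi_i$ is nonincreasing. Suppose $T$ does not meet demand $i$, and write $d,\sigma,g_T$ for that demand. Then $\varphi_i(T)=(d+\sigma)/\sigma$. An option $e$ either reduces $\varphi_i$ to zero or reduces it by $g_T(e)/\sigma$. In both cases,
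$$\varphi_i(T)-\varphi_i(T\vee e)\ge\varphi_i(T)\min\Big\{1,\frac{g_T(e)}{d+\sigma}\Big\}.$$

By (3) and $\sum_u\nu_u\le1$, the terms $\nu_u$ contribute at most $1/\alpha$ to $A\cdot x$. Put $\kappa=1-3/\alpha>0$. If the test finds no violation at $T$, then every demand satisfies
$$\sum_{e\text{ open}}x_e\big(\varphi_i(T)-\varphi_i(T\vee e)\big)\ge\kappa\,\varphi_i(T). \tag{4}$$
For a demand already met, both sides are zero. Only options on pages that influence demand $i$ contribute to the left side.

*The price of one descent.* Let $C=L$ in line 2 of Round, and $C=L_i$ in line 3. By (4), or its sum with weights $L_i$, the $x$-weighted decrease of $\Phi$ is at least $\kappa\Phi(T)>0$. This decrease comes from options of total fractional price at most $C$. So the chosen option $e$ strictly decreases $\Phi$ and satisfies
$$c_e\le\frac C\kappa\cdot\frac{\Phi(T)-\Phi(T\vee e)}{\Phi(T)}. \tag{5}$$
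In particular, every step raises a coordinate of $T$, so Round takes at most $N$ steps.

Assume from now on that no test finds a violation. Consider a descent with $b>0$ that starts at a value $\Phi_0>b$. In its last step, the last fraction in (5) is at most $1$. In every earlier step it is at most $\ln(\Phi(T)/\Phi(T\vee e))$, and $\Phi(T\vee e)>b$. The total price of the descent is therefore at most
$$\frac C\kappa\Big(1+\ln\frac{\Phi_0}{b}\Big). \tag{6}$$

*The total price.* If $L=0$, line 2 takes no step. Otherwise it starts from $\Phi_0\le\omega L(1+2\alpha H)$, by (3). In either case it pays at most
$$\frac L\kappa\big(1+\ln(\omega(1+2\alpha H))\big),$$
and ends at a plan $T_1$ with $\sum_iL_i\varphi_i(T_1)\le L$.

In line 3, the descent for demand $i$ pays at most $L_i\varphi_i(T_1)/\kappa$. This follows from (6), the inequality $1+\ln y\le y$, and the monotonicity of $\varphi_i$. These descents pay at most $L/\kappa$ together. Afterwards every $\varphi_i$ is at most $1$, hence zero, and $T$ is feasible.

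It remains to check the constants. We have $\alpha_0\le8(1+\Lambda)$ and $\ln17<3$, so $5+\Lambda+\ln(17\alpha_0/8)\le\alpha_0$. The same inequality holds for $\alpha$, because $y-\ln y$ increases for $y\ge1$. Since $\alpha H\ge8$,
$$2+\ln(\omega(1+2\alpha H))\le2+\Lambda+\ln(17\alpha/8)\le\alpha-3=\kappa\alpha .$$
So the total price is at most $\alpha L$. A step adds at most $c_e$ links, and (3) gives $|T|\le|F|+\alpha L\le\alpha\|x\|$. ∎

### Proof of Lemma 5.3

Let $O$ be feasible with $|O|\le k$. Put
$$\eta=\frac1{2\alpha},\qquad W=\sum_ew_e,\qquad Z=\sum_{u:\,O_u>0}O_u\ln w_{u,O_u}.$$
Since $1\le w_e\le W$, we always have $Z\le k\ln W$. Suppose the first $s$ calls to Round all return cut vectors.

Each update multiplies $W$ by $1+\eta(A\cdot x)/k$. Hence
$$k\ln W\le k\ln N+s\eta(1-2/\alpha).$$

For $y\in[0,2]$ and $j\ge1$, we have $j\ln(1+\eta y/j)\ge\eta y-\eta^2y^2/2\ge\eta(1-\eta)y$. Lemma 4.3 then gives
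$$Z\ge s\eta(1-\eta)(1-1/\alpha)\ge s\eta\Big(1-\frac3{2\alpha}\Big).$$

Combining the bounds yields $s\le4\alpha^2k\ln N$. This is less than the number of iterations allowed, so some call returns a plan. ∎

### Proof of Corollary 5.4

A walk stops on reaching a blue vertex, so a new undirected edge acts as a link with $m_{u,j}=1/(\deg(u)+j)$. Take $t=\infty$. Hitting times in a connected graph are at most $n^3$ [2], so $H\le n^3$.

For the maximum, use one demand per red vertex with a common target $r$; then $\omega H\le n^4$. For the average, use one demand with $\pi$ uniform on $R$; then $\omega H\le n^3$. In each case $\alpha k$ is within the stated bound.

For any plan, the hitting times solve an integer linear system whose matrix has absolute row sums at most $2n$. By Cramer's rule, each objective value has denominator at most $Q=n(2n)^n$. Distinct values thus differ by at least $Q^{-2}$.

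Let $r^*\ge1$ be the optimum for $k$ edges. Bisect on $r\in[0,n^3]$ using Burst$(k)$. Keep a plan that meets the upper endpoint, initially the empty plan. By Lemma 5.3, failure at $r$ implies $r<r^*$, so the lower endpoint stays below $r^*$. Once the interval is shorter than $Q^{-2}$, the kept plan has value less than $r^*+Q^{-2}$, and hence at most $r^*$. ∎

### Proof of Lemma 6.1

Take one blue page $g$ and one red page $y$, pointing to each other. Given a set cover instance, add a red page for each set, pointing to $y$. Add a red page for each element, pointing to the sets that contain it.

The radii of $y$, the set pages, and the element pages are $1$, $2$, and $3=t/2$. Exactly the element pages are parochial, and $y$ is not editable. A link on a set page heals exactly its elements. A link on an element page heals only that element, and can be replaced by a link on a set containing it.

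So plans and covers convert into each other without increasing their size. Moreover, $p$ is the number of elements and $\omega$ is the largest set size. Unless P = NP, set cover cannot be approximated within $(1-\varepsilon)\ln p$ [9], or within $\ln\omega-c\ln\ln\omega$ on sets of size at most $\omega$ [19]. ∎

### Proof of Lemma 6.2

In *length-bounded vertex cut*, we are given a graph with terminals $s,s'$. We must delete the fewest other vertices so that no $s$–$s'$ path with at most $\ell$ edges remains. Under the Unique Games Conjecture, for every constant factor there is a constant $\ell$ for which approximation within that factor is NP-hard [16, Theorem 1.3].

Given an instance on $n_0$ vertices, let $\zeta=1/(2n_0^{\ell+1})$ and $t=6\zeta^{-\ell}$. Color all vertices red and add a blue page $g$. The page $s'$ has only a self-loop. Every other red page moves to each of its neighbors with probability $\zeta$, and otherwise to $g$. Each non-terminal accepts one link of weight one. The single demand starts at $s$ and has target $5$.

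If some $s$–$s'$ path with at most $\ell$ edges avoids the linked pages, the radius of $s$ is at least $t\zeta^\ell=6$.

Otherwise the walk reaches $s'$ with probability at most $(n_0\zeta)^{\ell+1}=\zeta^\ell/2$. Its expected time on the other red pages is at most $\sum_{h\ge0}(n_0\zeta)^h\le2$. The radius is then at most $3+2=5$.

The feasible plans are therefore exactly the length-bounded cuts. ∎

### Proof of Theorem 6.3

In *directed multicut*, we must delete the fewest arcs of a digraph so that no $s_i$ reaches $s_i'$, for $i=1,\dots,p$. Unless NP ⊆ ZPP, this problem is hard to approximate within $2^{\Omega(\log^{1-\varepsilon}n)}$ for every fixed $\varepsilon>0$ [8]. Since $\varepsilon$ is arbitrary, it suffices to give a polynomial reduction that preserves the solutions.

*Construction.* Let $\ell$ be the number of vertices plus arcs, and put
$$\zeta=(2\ell)^{-\ell}/6,\qquad \theta_i=5\zeta^{i+1}.$$
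Let $K$ be the least even integer with $2^{-K/2}\le\zeta^{p+1}$, so $K=O(p\ell\log\ell)$. Set $t=(p+1)K$. Create one blue page $g$ and the following red pages.

- A trap with only a self-loop.
- For each $j=1,\dots,p$, an *exit path* of $jK$ pages leading to $g$.
- For each arc, a page that moves to the page of the arc's head. It accepts one link of weight one. No other page is editable.
- For each vertex $v$, a page that moves to each of its outgoing arc pages with probability $1/(2\ell)$. For each $j$ with $s_j'=v$, it enters exit path $j$ with probability $\zeta^j$. Otherwise it moves to $g$.
- For each $i$, an *entry path* of $(p+1-i)K$ pages leading to $s_i$. Its first page $v_i$ continues along the path with probability $1/2$, moves to the trap with probability $(1-\theta_i)/2$, and otherwise moves to $g$.

The pages to be healed are $v_1,\dots,v_p$. The instance has polynomial size, and $t\le n$.

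*Analysis.* Let $f_i$ be the probability that a walk from $v_i$ has not escaped within $t$ steps, given that it continues along the entry path. The requirement at $v_i$ is $f_i/2+(1-\theta_i)/2\le1/2$, that is, $f_i\le\theta_i$.

If this walk traverses $h$ arcs and then takes exit $j$, it reaches $g$ at time $t+(j-i)K+2h+1$. If after $h$ arcs it leaves directly or through a linked arc page, it reaches $g$ by time $t-iK+2h+2$.

Suppose some $s_i$–$s_i'$ path avoids the linked arcs. Following a simple such path and then exit $i$ takes more than $t$ steps. Hence
$$f_i\ge(2\ell)^{-\ell}\zeta^i=6\zeta^{i+1}>\theta_i .$$

Suppose no such path exists. To last more than $t$ steps, the walk must traverse at least $K/2$ arcs or take an exit $j>i$. From a vertex page, it enters an arc page with probability at most $1/2$. So it makes at most two visits to vertex pages in expectation, and
$$f_i\le2^{-K/2}+\sum_{j>i}2\zeta^j\le\zeta^{p+1}+4\zeta^{i+1}\le\theta_i .$$

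The feasible plans are therefore exactly the multicuts. ∎

### Proof of Theorem 6.4

We encode an edge as a requirement that needs both of its endpoints, a device also used for partial set multi-cover [18]. Take a densest $k$-subgraph instance with $n_0$ vertices, $m\ge1$ edges, and $2\le k\le n_0$. Let $E(U)$ be the number of edges inside a vertex set $U$, and let $E^*$ be the optimum. Put $D=km$.

*Construction.* Create $g$ and $y$ as in Lemma 6.1. All further pages are red. Call a page *plain* if its only edge goes to $y$; its radius is $2$. Create a plain page for every vertex. For every edge, create $k$ *edge pages*. Each edge page has $D+2$ out-neighbors:

- the pages of the two endpoints;
- $D-1$ private plain pages;
- one private page of radius $5/2$, which points to $y$ and to one more private plain page.

All walks escape within four steps. Exactly the edge pages are parochial, each with radius
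$$b=3+\frac1{2(D+2)} .$$
There is only one blue page, so each page accepts at most one link. A link on a vertex page lowers its radius to $3/2$.

*Analysis.* Consider a plan with at most $\lambda k$ links, and let $U$ be its set of linked vertex pages. Call an edge page *touched* if it or one of its private pages is linked. At most $\lambda k$ edge pages are touched, and each accounts for a decrease of at most $b$ in $\rho$.

An untouched edge page with both endpoints in $U$ is healed, and accounts for a decrease of $b$. With exactly one endpoint in $U$, its radius is $3$, so it remains parochial and accounts for $1/(2(D+2))$. With neither, it accounts for nothing. The total decrease is thus at most
$$bk\,E(U)+b\lambda k+\tfrac12\le bk\,(E(U)+2\lambda).$$
Linking the vertices of a densest $k$-subgraph decreases $\rho$ by at least $bkE^*$. The assumed algorithm therefore gives $E(U)+2\lambda\ge E^*/\mu$.

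If $|U|\le k$, pad $U$ to size $k$. Otherwise delete minimum-degree vertices until $k$ remain. Such deletions never lower the fraction of pairs that are edges, so at least $E(U)\,k(k-1)/(\lambda k)^2\ge E(U)/(2\lambda^2)$ edges remain.

Output the better of this set and any $k$-set containing an edge. Its number $E'$ of edges satisfies
$$E^*/\mu\le E(U)+2\lambda\le(2\lambda^2+2\lambda)E'\le4\lambda^2E' .$$

Under ETH, there is a constant $c_0$ such that densest $k$-subgraph has no polynomial-time $n_0^{1/(\log\log n_0)^{c_0}}$-approximation [17]. Since $n_0\le n\le n_0^{O(1)}$, the last claim follows with $c=c_0+1$. ∎
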